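\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Price}{\textnormal{\textsc{Price}}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}
\newcommand{\Follow}{\textnormal{\textsc{Follow}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Tight Bounds for the Submodular Secretary Problem\\ with Linear-Size Shortlists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular $k$-secretary problem with shortlists, $n$ items arrive in random order. An algorithm shortlists some of them online, and finally keeps $k$ shortlisted items to maximize a monotone submodular function. Agrawal, Shadravan and Stein approached the ratio $1-1/e$ for large $k$ with a shortlist of size $O(k)$. They showed that size $o(n)$ cannot beat $7/8$, and asked how the ratio depends on the shortlist size.

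We determine this dependence for shortlists of linear size. For every sufficiently small constant $\delta>0$, and $k$ with $k/\log n\to\infty$ and $k/n\to0$, the best ratio achievable with a shortlist of size $\delta n$ and unlimited computation is
\[
1-\frac1e+\Theta\!\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right).
\]
Equivalently, in this range of $k$, beating $1-1/e$ by a small constant $\epsilon$ takes a shortlist of size $\epsilon^{\Theta(1/\epsilon)}n$. The impossibility result uses a submodular function with exponentially many overlapping, nearly additive groups. An exponential-time algorithm shows that this construction is optimal up to the constant in the second term.
\end{abstract}

\section{Introduction}

In a secretary problem, items are presented in random order, and each must be taken or lost when it appears. In the \emph{submodular $k$-secretary problem} \cite{BHZ,GRST}, up to $k$ items may be taken, and their joint value is given by a monotone submodular function. Agrawal, Shadravan and Stein \cite{ASS} relaxed this problem by allowing a \emph{shortlist} of more than $k$ items, from which the solution is chosen at the end. They obtained the ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $O_\epsilon(k)$. Against algorithms with unlimited computation, they proved an upper bound of $7/8+\delta/2$ for shortlists of size $\delta n$.

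Abdi, Banihashem, Hajiaghayi, Kintali and Mittal \cite{ABHKM} recently showed that without a shortlist the optimal ratio tends to $1-1/e$ as $k\to\infty$. For large $k$, then, the benefit of a shortlist is the amount by which it lets an algorithm exceed $1-1/e$.

\paragraph{Our question: shortlists of linear size.}
Suppose that an algorithm may shortlist a $\delta$ fraction of the input. Keeping items blindly retains a $\delta$ fraction of the optimal solution, and the upper bound of \cite{ASS} is also linear in $\delta$. One might therefore expect the ratio to depend linearly on $\delta$. We show that the ratio falls all the way to $1-1/e$ as $\delta\to0$, but only at the rate $\log\log(1/\delta)/\log(1/\delta)$, provided $\log n\ll k\ll n$.

\subsection{Problem Definition}

Let $f$ be a monotone submodular function on a set $\mathcal U$ of $n$ items, with $f(\emptyset)=0$. We write $f(X\mid S)=f(X\cup S)-f(S)$ and $\OPT=\max_{|S|\le k}f(S)$. The algorithm knows $n$ and $k$. The items arrive in uniformly random order, and the algorithm may evaluate $f$ on any set of items that have arrived. At each arrival it decides irrevocably whether to add the item to a shortlist $A$, subject to $|A|\le L$. It is $c$-competitive if, for every $f$,
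\[
\Ex\Big[\max_{S\subseteq A,\ |S|\le k}f(S)\Big]\ge c\cdot\OPT .
\]
Let $\rho(n,k,L)$ be the supremum of such $c$ over all randomized algorithms, with no limit on time, queries or memory. This is the model of the impossibility result in \cite{ASS}. Throughout the paper, $\ell=\ln(1/\delta)$.

\subsection{Our Results}

We prove bounds of the same order in both directions.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ such that for every sufficiently small constant $\delta>0$, and every $k=k(n)$ with $k\to\infty$ and $k/n\to0$,
\[
\liminf_{n\to\infty}\rho(n,k,\delta n)\ \ge\ 1-\frac1e+c\,\frac{\ln\ell}{\ell}.
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
For every sufficiently small constant $\delta>0$, and every $k=k(n)$ with $k/\ln n\to\infty$ and $k/n\to0$,
\[
\limsup_{n\to\infty}\rho(n,k,\delta n)\ \le\ 1-(1-\xi)^{1/\xi},\qquad\text{where }\xi=\frac{\ln\ell+4}{\ell}.
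\]
The right-hand side is $1-\frac1e+\frac{\ln\ell}{2e\ell}+O(1/\ell)$.
\end{theorem}

If $\delta=\epsilon^{C/\epsilon}$ for a constant $C$, then $(\ln\ell)/\ell\sim\epsilon/C$ as $\epsilon\to0$. Also, $\rho$ is monotone in $L$. This gives the following.

\begin{corollary}
Let $k/\ln n\to\infty$ and $k/n\to0$. There is an absolute constant $c'>0$ such that for every sufficiently small constant $\epsilon>0$ and all large $n$, the ratio $1-1/e+\epsilon$ is achievable with a shortlist of size $\epsilon^{c'/\epsilon}n$, but not with one of size $\epsilon^{1/\epsilon}n$. With a shortlist of size $o(n)$, the ratio is at most $1-1/e+o(1)$.
\end{corollary}

The constant $c$ in our proof is very small, and we leave open whether $1/(2e)$ is the true constant. Our algorithm takes exponential time. Its purpose is to show that the rate in Theorem~\ref{thm:hard} cannot be improved. With polynomially many queries, $1-1/e$ cannot be beaten in general even offline \cite{NW}.

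\subsection{Comparison to related work}

Table~\ref{tab} lists the closest results. The upper bound of Abdi et al.\ \cite{ABHKM} is stated for algorithms without a shortlist. It uses disjoint groups, sparse enough that an accepted item almost never has a later group mate. Disjoint groups number at most $n$, so a linear shortlist has room to follow a constant fraction of them. We use exponentially many groups instead. These must overlap, and the objective must remain submodular on the overlaps.

Liu, Rubinstein, Vondr\'ak and Zhao \cite{LRVZ} proved a $1-1/e$ barrier for random-order streaming, where only buffered items can be queried. It does not apply to shortlists, since a shortlist algorithm can still query rejected items. For large $k$, their Proposition~4.1 and Lemma~4.1 limit a buffer of $\delta n$ items to the ratio $1-1/e+O(\delta)$. Theorem~\ref{thm:alg} therefore separates the two models. To gain $\epsilon$, a buffer must hold an $\Omega(\epsilon)$ fraction of the input, whereas a shortlist needs only an $\epsilon^{\Theta(1/\epsilon)}$ fraction.

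\begin{table}[h]
\centering
\begin{tabular}{|l l l l|}
\hline
 & Model & Size & Optimal ratio\\
\hline
\cite{ABHKM} & no shortlist & $k$ & $1-1/e$\\
\cite{LRVZ} & streaming buffer & $\delta n$ & at most $1-1/e+O(\delta)$\\
\cite{ASS} & shortlist & $\delta n$ & between $1-1/e$ and $7/8+\delta/2$\\
this paper & shortlist & $\delta n$ & $1-1/e+\Theta((\ln\ell)/\ell)$\\
\hline
\end{tabular}
\caption{Limiting ratios for large $k$ with unlimited computation. The last row assumes $\log n\ll k\ll n$ and a small constant $\delta$.}
\label{tab}
\end{table}

Several of our tools come from earlier work. Posted prices and telescoping weights on the optimal set are used in \cite{ABHKM}. Lemma~\ref{lem:state} is a form of the observation in \cite{ASS} that an unselected item is at least as likely to lie in the future as it was initially. We use the exponential mechanism \cite{MT} and the principle that private choices generalize \cite{DFHPRR}. We also use the sampling lemma of \cite{GW} and the analysis of greedy on a sample from \cite{BENW}. Planting part of a solution in a random set is inspired by proofs of the spread lemma, such as \cite{MNSZ}.

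On the impossibility side, an unpredictably large random group drives the lower bound for downward-closed constraints in \cite{BIK}. Hidden nearly additive sets and smooth objectives come from \cite{NW,Von}. Submodular functions built from superpolynomially many nearly disjoint sets appear in \cite{BH}, where the special sets have low rather than high value.

\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm and bounds its shortlist. Section~\ref{sec:ratio} proves Theorem~\ref{thm:alg}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and can be read independently.

\section{Algorithm description}\label{sec:alg}

Greedy loses a $1/e$ fraction of the optimum because each selected item may reduce the value of the next. If it could instead select additive blocks of $\epsilon k$ items, it would obtain $1-(1-\epsilon)^{1/\epsilon}=1-1/e+\Theta(\epsilon)$. Our algorithm looks for such blocks in a stored sample. We will show that when the sample lacks them, a much larger gain is available online.

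\paragraph{Parameters.}
Set $r_0=1/100$, $\kappa=1/200$, and
\[
\epsilon=10^{-8}\,\frac{\ln\ell}{\ell},\qquad
\alpha=\ell^{-1/2},\qquad
\gamma=\ell^{1/100},\qquad
\beta=\frac{\kappa}{200\gamma},
\]
\[
\delta_0=\frac{\delta}{4\lceil\epsilon^{-2}\rceil},\qquad
\eta=\frac{8\epsilon}{\kappa},\qquad
\nu=\frac{\kappa\delta_0\eta}{10},\qquad
K=\delta^{-4}.
\]
We take $\delta$ sufficiently small, so that in particular $\delta_0\ge\delta^2$, and then take $n$ sufficiently large. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ may depend on $\delta$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over instances and histories.

Decreasing $k$ by less than $200$ costs a factor $1-o(1)$, so we assume that $200$ divides $k$. We omit the rounding of other set sizes, which affects only the $o(1)$ terms. Ties are broken by a fixed order of the items.

\paragraph{The sample.}
The algorithm sorts $n$ independent uniform numbers and assigns them to the arrivals in order. Each item thus has an independent uniform timestamp. The first $\delta/4$ fraction of the time is the \emph{sample}, and all its items are shortlisted. The sample is divided into $\lceil\epsilon^{-2}\rceil$ \emph{pieces}, each containing any given item with probability $\delta_0$. We rescale the time after the sample to $[0,1]$. The \emph{location} of an item is its piece or its time in $[0,1]$.

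The algorithm opens the first piece and computes the largest value $V$ of at most $k$ of its items. It shortlists every later item $x$ with $f(\{x\})>V$. If $V=0$, it does nothing else. Otherwise it rescales $f$ so that $V=1$ and uses the subroutines below. Each starts from a partial solution $S$ and a time $t$, initially $\emptyset$ and $0$.

\paragraph{Subroutine $\Price(r,b)$.}
This runs during $(t,t+b]$ and accepts items at a rate of at most about $rk$. Let $S_s$ be the partial solution at time $t+s$, and put
\[
y_s=\frac{|S_s\setminus S_0|}{k}-rs,\qquad
\Pi(y)=\frac{\sqrt k}{2}\,(y_+)^2,\qquad
\pi_s=\Pi(y_s+1/k)-\Pi(y_s),
\]
where $y_+=\max\{y,0\}$. An arriving item is shortlisted and added to the partial solution if its marginal value strictly exceeds the current price $\pi_s$.

\paragraph{Subroutine $\Draw(m)$.}
Open a new piece, and add to $S$ a subset $T$ of it that maximizes $f(T\mid S)$ subject to $|T|\le mk$. This does not advance $t$.

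\paragraph{Subroutine $\Follow(\theta)$.}
This is called with $\theta>0$ and $t\le2/3$. Put $b=1-t$. Call a set $T$ \emph{good} if $|T|\le k$ and $f(T'\mid S)\ge\theta|T'|$ for all $T'\subseteq T$. Let $\rk(X)$ be the largest size of a good subset of $X$, and define
\[
C(Z)=\{x\notin Z:\ \rk(Z+x)>\rk(Z)\}.
\]
Let $I_1,\dots,I_4$ be consecutive intervals starting at $t$, of lengths $\eta,\frac1{10},\frac1{10},\frac1{10}$. Let $X_i$ be the set of items arriving in $I_i$. Run $\Price(1,b)$ on a separate copy of $S$, and in parallel do the following.
\begin{enumerate}
\item Let $\mu$ be the law of a subset of $X_1$ that contains each item independently with probability $\delta_0$. At the end of $I_2$, draw $Z\subseteq X_1$ with probability proportional to $\mu(Z)\gamma^{\score(Z)}$, where
\[
\score(Z)=\rk(C(Z)\cap X_2)-\nu\,|C(Z)\cap X_2|.
\]
\item Shortlist $C(Z)\cap X_3$. Let $B$ be the first good subset of it of size $\beta k$. If there is none, put $B=R=\emptyset$ and skip step 3.
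\item At the end of $I_3$, open a new piece $W$. Starting from $G_0=S\cup B$, run greedy on $W$ for $(b-\beta)k$ steps, obtaining $G_1,G_2,\dots$. A step adds nothing if $W$ is exhausted. Shortlist $R\cap X_4$, where
\[
R=\{x:\ f(x\mid G_i)>f(G_{i+1})-f(G_i)\text{ for some step }i\}.
\]
\end{enumerate}
The \emph{gain} of $\Follow$ is the maximum of $f(T\mid S)$ over sets $T$ of at most $bk+k^{4/5}$ items that it shortlisted or found in $W$. The gain of $\Price$ or $\Draw$ is the increase in $f(S)$.

\paragraph{The algorithm.}
A \emph{plan} consists of at most $2\epsilon^{-2}$ calls of the form $\Price(r_0,h)$ or $\Draw((1-r_0)h)$ with $h\in\{\epsilon,\epsilon^2\}$, optionally followed by a final call. The final call is $\Price(1,1-t)$ or $\Follow(\theta)$, where $k\theta\le K^2/\kappa$ is a positive multiple of $(k/n)^{1/4}$.

The algorithm runs all executable plans in parallel. Each has its own partial solution and its own record of opened pieces. A plan is stopped once it has shortlisted $\sqrt{nk}$ items outside the sample. The whole algorithm stops if the shortlist reaches size $\lfloor\delta n\rfloor$.

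\begin{prop}\label{prop:size}
The shortlist reaches size $\lfloor\delta n\rfloor$ with probability $o(1)$.
\end{prop}
\begin{proof}
The sample has at most $\delta n/2$ items with probability $1-o(1)$. If the item with the $j$th largest singleton value is in the first piece, fewer than $j$ items have value above $V$. So the expected number of such items is at most $1/\delta_0$. There are $O_\delta((n/k)^{1/4})$ plans, and together they shortlist $O_\delta(n^{3/4}k^{1/4})=o(n)$ further items.
\end{proof}

\section{Bounding the competitive ratio (Proof of Theorem~\ref{thm:alg})}\label{sec:ratio}

\paragraph{Proof overview.}
Since every plan is run, the analysis may choose each call using knowledge of $f$, an optimal set, and the outcomes of earlier calls. On every outcome, the resulting sequence is one of the plans. Our sequence will shortlist $O_\delta(k)$ items in expectation, so by Markov's inequality it reaches its limit with probability $o(1)$. We may therefore ignore both stopping rules.

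We first show that $\Price$ matches the greedy bound. If it does little better, then the optimal items have nearly equal weights, and capturing a small fraction of them yields a gain. We next show that if the sample has no good set of size $\epsilon k$, then $\Follow$ has a fair chance of finding one of size $\beta k\gg\epsilon k$. The rate $(\ln\ell)/\ell$ arises here: hiding $O(\epsilon k)$ optimal items in $Z$ costs $O(\epsilon k\ell)$ in relative entropy, while the score pays $\Omega(k\ln\gamma)$. Finally, we build the solution in short rounds, each of which improves on the greedy rate.

\subsection{Preliminaries}

For an ordered set $O$, define the \emph{weights} $w_o(S)=f(o\mid S\cup\{o'\in O:o'<o\})$ for $o\in O$. Submodularity and monotonicity give, for $Q\subseteq O$ and $S\subseteq S'$,
\begin{gather}
\sum_{o\in O}w_o(S)=f(O\mid S),\qquad \sum_{o\in Q}w_o(S)\le f(Q\mid S),\label{eq:w1}\\
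w_o(S')\le w_o(S),\qquad \sum_{o\in O}\big(w_o(S)-w_o(S')\big)\le f(S')-f(S).\label{eq:w2}
\end{gather}
We also use that a set $T$ with $|T|\ge k$ has a $k$-subset of value at least $(k/|T|)f(T)$. Fix an optimal set $O^*$. The first lemma handles the case in which $V$ is far below $\OPT$.

\begin{lemma}\label{lem:scale}
With probability at least $1-\delta$, the items of $O^*$ with singleton value above $V$ have joint value at least $\OPT-KV$.
\end{lemma}
\begin{proof}
Work with $f$ before rescaling, and let $w_o$ be the weights of $O^*$ at $\emptyset$. Put $m(z)=\sum_{o:w_o\le z}w_o$. By \eqref{eq:w1}, it suffices to show $m(V)\le KV$. Let $z^*=\sup\{z\ge0:m(z)\ge Kz\}$. The inequality holds if $z^*=0$ or $V>z^*$.

Suppose $z^*>0$. Since $m$ is nondecreasing, $m(z^*)\ge Kz^*$. Let $Y\le V$ be the total weight of the items of $O^*$ in the first piece that have $w_o\le z^*$. Then $\Ex Y\ge\delta_0Kz^*$ and $\operatorname{Var}Y\le z^*\Ex Y$. Chebyshev's inequality gives $\Pr(Y\le z^*)\le4/(\delta_0K)\le\delta$.
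\end{proof}

From now on, let $O$ be the set of items of $O^*$ outside the sample. We condition on $O$ and on the first piece. Until the last paragraph of this section, we assume $1=V\le\OPT\le K^2$. Pad $O$ to size $k$ with fictitious items of zero marginal value and independent uniform times. These are never accepted and affect no rank.

The \emph{history} records the contents of the opened pieces, and the items accepted by $\Price$ with their times. A \emph{state} is a pair $(S,t)$ reached by calls to $\Price$ and $\Draw$, together with its history. All calls are chosen as functions of $f$, $O$ and the history. Probabilities at a state are conditional on its history.

\begin{lemma}\label{lem:state}
At any state, including one during a call to $\Price$, the locations of the items are independent. Each item $x$ has a constant density $\lambda_x$ on $(t,1]$. If $o\in O\setminus S$, then $1\le\lambda_o\le1/(1-t)$. If $x\notin O$, then $x$ lies in each unopened piece with probability at least $\delta_0\lambda_x$.
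\end{lemma}
\begin{proof}
The claims hold initially. A given history occurs exactly when every recorded item has its recorded location, and every other item avoids the opened pieces and the times at which it would have been accepted. These times are determined by the history, so this is a product event. For an unrecorded item, conditioning multiplies its future density and its probability of being in each unopened piece by a common factor of at least $1$. Recorded items have $\lambda_x=0$.
\end{proof}

\subsection{Some properties of $\Price$}

For a call $\Price(r,b)$ with $r\in\{r_0,1\}$, write $g_s=f(S_s)-f(S_0)$ and $w_o(s)=w_o(S_s)$.

\begin{lemma}\label{lem:price}
For every $s\le b$, we have $|S_s\setminus S_0|\le rsk+O_\delta(k^{3/4})$. If $v$ is the sum of the $rk$ largest weights $w_o(0)$, then $\Ex g_b\ge(1-e^{-b})v-o(1)$.
\end{lemma}
\begin{proof}
Let $P_s=g_s-\Pi(y_s)$. An arrival $x$ increases $P$ by $(f(x\mid S_s)-\pi_s)_+$, evaluated just before the arrival. Between arrivals,
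\begin{equation}\label{eq:drift}
P_s'=r\sqrt k\,(y_s)_+\ge rk\pi_s-k^{-1/2}.
\end{equation}
Thus $P$ is nondecreasing from $0$, and $\Pi(y_s)\le g_s\le(1+(y_s)_+)K^2$. This gives $(y_s)_+=O_\delta(k^{-1/4})$, which is the size bound, and $g_s=O_\delta(1)$. It also gives
\begin{equation}\label{eq:pen}
\int_0^b(g_s-P_s)\,ds\le\max_s(y_s)_+\int_0^b\sqrt k\,(y_s)_+\,ds\le\max_s(y_s)_+\cdot\frac{P_b}{r}=o(1).
\end{equation}

Let $a_o(s)$ be the measure of the set of $s'<s$ with $f(o\mid S_{s'})>\pi_{s'}$. As in Lemma~\ref{lem:state}, an item $o\in O\setminus S_s$ has conditional density $\lambda_o/(1-\lambda_oa_o(s))\ge1+a_o(s)$, where $\lambda_o$ is its density at the start of the call. Items of $O\cap S_s$ have weight zero. Therefore, for almost every $s$,
\begin{equation}\label{eq:ode}
\frac{d}{ds}\Ex P_s\ge\Ex\Big[rk\pi_s+\sum_{o\in O}(1+a_o(s))\,(w_o(s)-\pi_s)_+\Big]-o(1).
\end{equation}
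Keep only the $rk$ initially heaviest items in the sum. By \eqref{eq:w2}, the bracket is at least $v-g_s$. Integrating and using \eqref{eq:pen} gives $\Ex g_b\ge\Ex P_b\ge(1-e^{-b})v-o(1)$.
\end{proof}

Whenever $f(O\mid S)\ge\delta$, we may measure all values and prices in units of $f(O\mid S)$ without affecting the $o(1)$ terms. The next lemma uses these units.

\begin{lemma}\label{lem:tight}
Let $f(O\mid S_0)=1$ and $b\ge1/3$. Suppose that $\Price(1,b)$ has $\Ex g_b\le1-e^{-b}+\alpha$. Put $D_s=\sum_o|w_o(s)-\pi_s|$ and $D=\int_0^bD_s\,ds$. Then:
\begin{enumerate}
\item[(a)] $\Ex D=O(\sqrt\alpha)$, and on every outcome $g_s\ge1-e^{-s}-D-o(1)$ for all $s\le b$.
\item[(b)] $\sum_o|w_o(0)-1/k|=O(\alpha^{1/4})$.
\item[(c)] Fix $q\in(0,1/3]$. On every outcome, for every $Q\subseteq O$ with $|Q|\ge qk$, some $T\subseteq(S_b\setminus S_0)\cup Q$ with $|T|\le bk+k^{4/5}$ satisfies
\[
f(T\mid S_0)\ge1-e^{-b}+q^2/22-5D/q-o(1).
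\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $r=1$, the bracket in \eqref{eq:ode} is at least
\[
1-g_s+\sum_o(\pi_s-w_o(s))_++\sum_oa_o(s)(w_o(s)-\pi_s)_+ .
\]
Integrate with the factor $e^{s-b}\ge1/e$. By the hypothesis and \eqref{eq:pen}, each of the two sums has expected integral $O(\alpha)$.

Let $E_o(s)=\int_0^s(w_o(s')-\pi_{s'})_+\,ds'$. The integrand is at most $w_o(0)$, and it is positive only at times counted by $a_o$. So $E_o(s)\le w_o(0)a_o(s)$. By Cauchy--Schwarz,
\[
\sum_o\int_0^ba_o(s)E_o'(s)\,ds\ \ge\sum_{o:\,w_o(0)>0}\frac{E_o(b)^2}{2w_o(0)}\ \ge\ \frac12\Big(\sum_oE_o(b)\Big)^2 .
\]
Hence $\Ex\sum_oE_o(b)=O(\sqrt\alpha)$, and so $\Ex D=O(\sqrt\alpha)$. For the second claim, note that $k\pi_s\ge1-g_s-D_s$. Substitute this in \eqref{eq:drift} and integrate, using \eqref{eq:pen} and the fact that $P$ only jumps upward.

(b) Integrating \eqref{eq:ode} over $[s,b]$ gives
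\[
e^{-b}-\alpha\le1-\Ex P_b\le e^{s-b}(1-\Ex P_s)+o(1).
\]
Thus $\Ex P_s\le s+O(\alpha)$. Since the initial weights have mean $1/k$, \eqref{eq:w2} gives
\[
\sum_o|w_o(0)-1/k|\le2\sum_o|w_o(0)-\pi_s|\le2(g_s+D_s).
\]
Take expectations and average over $s\in[0,\alpha^{1/4}]$, using \eqref{eq:pen} and (a).

(c) Choose $s\in[b-q,b-q/2]$ with $D_s\le2D/q$, and put $d=b-s$. Any $dk$ items of $Q$ have total weight at $S_s$ at least $d(1-g_s)-2D_s$. Let $T$ consist of these items and $S_s\setminus S_0$. By \eqref{eq:w1} and (a),
\[
f(T\mid S_0)\ge1-(1-d)(1-g_s)-4D/q\ge1-(1-d)e^de^{-b}-5D/q-o(1).
\]
Finally, $(1-d)e^d\le1-d^2/2$ and $e^{-b}d^2/2\ge q^2/22$.
\end{proof}

\subsection{Some properties of $\Follow$}

Adding one item to $X_2$ changes every score by an amount in $[-\nu,1-\nu]$, an interval of length $1$. This has the following consequence.
\begin{quote}
$(\ast)$ Fix the locations of all items but $x$. Moving $x$ from $I_2$ to a location outside $I_1\cup I_2$, or back, changes the probability of each value of $Z$ by a factor of at most $\gamma$.
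\end{quote}

\begin{lemma}\label{lem:follow}
Consider $\Follow(\theta)$ at a state with $t\le2/3$. Suppose that $O$ has a good subset $O'$ of size $\kappa k$, and that the next unopened piece $W$ has $\Ex\rk(W)\le2\epsilon k$. Then $\Pr(B\ne\emptyset)\ge\beta$ and $\Ex|C(Z)\cap X_3|=O_\delta(k)$.
\end{lemma}
\begin{proof}
We first find a law close to $\mu$ with a large expected score. For $p\in[\delta_0,1]$, let $\mu_p$ be defined like $\mu$, except that items of $O'\cap X_1$ are included with probability $p$. Let $Z_p\sim\mu_p$. After averaging over $X_1$, the set $Z_p$ contains the items independently, with probabilities $p_x=p\eta\lambda_x$ on $O'$ and $p_x=\delta_0\eta\lambda_x$ elsewhere. As $\theta>0$, the set $O'$ is disjoint from $S$, so $1\le\lambda_o\le3$ on $O'$.

Let $F(p)=\Ex\rk(Z_p)$. By Lemma~\ref{lem:state}, $Z_{\delta_0}\setminus O$ can be coupled to be a subset of $W$. So $F(\delta_0)\le2\epsilon k+\delta_0k\le3\epsilon k$, while $F(1)\ge\eta\kappa k=8\epsilon k$. Fix $p$ with $F'(p)\ge4\epsilon k$, and put
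\[
\Inf_x=\Pr\big(\rk(Z_p+x)>\rk(Z_p-x)\big).
\]
One item changes the rank by at most one, so $F'(p)=\eta\sum_{o\in O'}\lambda_o\Inf_o$. Also $\sum_xp_x\Inf_x\le k$, because an item whose removal lowers $\rk(Z_p)$ belongs to every largest good subset of $Z_p$. Thus
\[
\sum_{o\in O'}\lambda_o\Inf_o\ge\frac{\kappa k}2,\qquad\sum_x\lambda_x\Inf_x\le\frac{k}{\delta_0\eta}.
\]
The event defining $\Inf_x$ is independent of the location of $x$, so $\Pr(x\in C(Z_p)\cap X_2)=\lambda_x\Inf_x/10$. Subsets of $O'$ are good, and therefore
\[
\Ex\score(Z_p)\ge\frac{\kappa k}{20}-\frac{\nu k}{10\delta_0\eta}=\frac{\kappa k}{25}.
\]
On the other hand, the relative entropy satisfies
\[
\Ex\,\mathrm{KL}(\mu_p\|\mu)\le\Ex|O'\cap X_1|\cdot\ln(1/\delta_0)\le48\epsilon\ell k\le\frac{\kappa k}{50}\ln\gamma .
\]

Given all locations, the law of $Z$ maximizes $\Ex\score-\mathrm{KL}(\cdot\|\mu)/\ln\gamma$, by the Gibbs variational principle. Comparing it with $\mu_p$ gives $\Ex\score(Z)\ge\kappa k/50$. Ranks are at most $k$, so
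\[
\Ex\rk(C(Z)\cap X_2)\ge\kappa k/50,\qquad\Ex|C(Z)\cap X_2|\le k/\nu .
\]

Each item is equally likely to lie in $I_2$ and in $I_3$. By $(\ast)$, $\Ex|C(Z)\cap X_3|\le\gamma k/\nu$. Let $T$ be the first largest good subset of $C(Z)\cap(X_2\cup X_3)$. It depends only on $Z$ and $X_2\cup X_3$, so $(\ast)$ gives $\Pr(x\in T\cap X_2)\le\gamma\Pr(x\in T\cap X_3)$ for every $x$. Hence
\[
\Ex|T\cap X_3|\ge\frac{\Ex|T|}{1+\gamma}\ge\frac{\kappa k}{100\gamma}=2\beta k .
\]
Since $|T|\le k$, we have $|T\cap X_3|\ge\beta k$ with probability at least $\beta$.
\end{proof}

The next lemma bounds the cost of step 3. It also shows that if $R$ contains many items of $O$, then many items of $O$ are shortlisted.

\begin{lemma}\label{lem:R}
Let $Q=O\cap\big((C(Z)\cap X_3)\cup(R\cap X_4)\big)$. Then
\[
\Ex|R\cap X_4|=O_\delta(k)\qquad\text{and}\qquad\Ex|O\cap R|\le3\eta k+10\gamma\,\Ex|Q| .
\]
\end{lemma}
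\begin{proof}
If $x\in R\cap X_4$ is moved into $W$, then $Z$ and $B$ are unaffected, and greedy selects $x$. For $x\notin O$, Lemma~\ref{lem:state} therefore gives $\Pr(x\in R\cap X_4)\le\Pr(\text{greedy selects }x)/\delta_0$. Summing gives $\Ex|R\cap X_4|\le k+k/\delta_0$.

Items of $S$ are never in $R$. For $o\in O\setminus S$, let $\psi=\Pr(o\in R\mid o\in X_4)$, so that $\psi\le10\Pr(o\in R\cap X_4)$. The set $R$ is a function of $C(Z)\cap X_3$ and $W$, and $o\notin W$. We condition on the location of $o$.
\begin{itemize}
\item Outside $I_1\cup I_2\cup I_3$, the probability that $o\in R$ is $\psi$.
\item In $I_2$, it is at most $\gamma\psi$, by $(\ast)$.
\item In $I_3$, the probability that $o\in R\setminus C(Z)$ is at most $\psi$. Indeed, moving $o$ to $I_4$ preserves the law of $Z$, and it preserves $C(Z)\cap X_3$ whenever $o\notin C(Z)$.
\end{itemize}
Thus $\Pr(o\in R)\le\Pr(o\in X_1)+\gamma\psi+\Pr(o\in C(Z)\cap X_3)\le3\eta+10\gamma\Pr(o\in Q)$.
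\end{proof}

\subsection{Bounding the gain at a state}

\begin{prop}\label{prop:key}
Consider a state $(S,t)$ with $t\le2/3$ and $H=f(O\mid S)\ge\delta$. Let $\kappa k\le j\le k/2$, and let $w^{(j)}$ be the $j$th largest weight at $S$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Some final call has expected gain at least $(1-e^{-(1-t)}+\alpha)H$ and shortlists $O_\delta(k)$ items in expectation.
\item[(ii)] We have $\sum_o|w_o(S)-H/k|\le r_0H$. Moreover, for every $m\le\epsilon$, the expected gain of $\Draw(m)$ is at least $mk\,w^{(j)}-o(1)$.
\end{enumerate}
\end{prop}
\begin{proof}
Obtain $k\theta$ by rounding $kw^{(j)}\le K^2/\kappa$ down to a multiple of $(k/n)^{1/4}$. Then pass to units in which $H=1$, and put $b=1-t$. If $\Price(1,b)$ satisfies (i), we are done. Otherwise Lemma~\ref{lem:tight} applies, and
\[
u:=\sum_o|w_o(S)-1/k|=O(\ell^{-1/8}).
\]
In particular $u\le r_0$. If $\theta=0$, then (ii) follows, so let $\theta>0$.

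For the next unopened piece $W$, the Efron--Stein inequality gives
\[
\operatorname{Var}\rk(W)\le\Ex\sum_x(\rk(W)-\rk(W-x))^2\le k .
\]
If $\Ex\rk(W)>2\epsilon k$, then with probability $1-o(1)$ the piece contains a good set of size $\epsilon k$, and (ii) holds.

Assume now that $\Ex\rk(W)\le2\epsilon k$. By \eqref{eq:w1}, the $\kappa k$ heaviest items of $O$ form a good set. So Lemmas~\ref{lem:follow} and~\ref{lem:R} apply, and $\Follow(\theta)$ shortlists $O_\delta(k)$ items in expectation. We show that it satisfies (i). Let $\mathcal E$ be the event that $B\ne\emptyset$ and $|O\cap R|\le\beta^2k/20$.

\emph{Case 1: $\Pr(\mathcal E)\ge\beta/2$.}
At least $k/2$ weights are at most $w^{(j)}$, so $k\theta\ge1-2u-o(1)$. On $\mathcal E$ we therefore have $f(B\mid S)\ge\beta-2u-o(1)$. By \eqref{eq:w1}, we also have $f(O\setminus R\mid S)\ge1-\beta^2/20-u$. The definition of $R$ shows that each greedy step satisfies
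\[
k\big(f(G_{i+1})-f(G_i)\big)\ge f(O\setminus R\mid G_i)\ge1-\beta^2/20-u-f(G_i\mid S).
\]
After $(b-\beta)k$ steps the gain is at least
\[
1-(1-\beta)e^{\beta-b}-\beta^2/20-3u-o(1)\ \ge\ 1-e^{-b}+\beta^2/10,
\]
since $\beta^2=\Theta(\ell^{-0.02})$ is much larger than $u$. Outside $\mathcal E$, the parallel call to $\Price$ gains at least $1-e^{-b}-D-o(1)$, by Lemma~\ref{lem:tight}(a). The expected gain thus exceeds $1-e^{-b}$ by at least $\beta^3/20-O(\sqrt\alpha)\ge\alpha$.

\emph{Case 2: $\Pr(\mathcal E)<\beta/2$.}
By Lemma~\ref{lem:follow}, $|O\cap R|>\beta^2k/20$ with probability at least $\beta/2$. So $\Ex|O\cap R|\ge\beta^3k/40$. Since $3\eta\le\beta^3/80$, Lemma~\ref{lem:R} gives
\[
\Ex|Q|\ge2qk,\qquad\text{where }q=\frac{\beta^3}{1600\gamma}=\Theta(\ell^{-0.04}).
\]
Thus $|Q|\ge qk$ with probability at least $q$. Use Lemma~\ref{lem:tight}(c) on this event and Lemma~\ref{lem:tight}(a) outside it. Both bounds hold on every outcome, so no independence is needed. The expected gain exceeds $1-e^{-b}$ by at least
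\[
q^3/22-O(\sqrt\alpha/q)=\Theta(\ell^{-0.12})-O(\ell^{-0.21})\ge\alpha.\qedhere
\]
\end{proof}

\subsection{Bounding the value of the final solution}

Put $\epsilon'=\epsilon/400$ and $M(t)=\exp\big(-(1-t)-\epsilon'(1/2-t)\big)$. For $0\le t\le1/2+\epsilon$, we have $M(t)\le1$ and $|M(t)-e^{-(1-t)}|\le\epsilon$.

\begin{prop}\label{prop:rounds}
Consider a state $(S,t)$ with $t\le1/2+\epsilon$ and at most $1+t/\epsilon^2$ opened pieces. Let $\Gamma=f(O)-f(S)$. The remaining calls can be chosen so that they add at most $(1-t+o(1))k$ items, shortlist $O_\delta(k)$ items in expectation, and have expected total gain at least
\[
(1-M(t))\,\Gamma-2\delta-o(1).
\]
\end{prop}
\begin{proof}
We use backward induction over rounds. Each round makes at most two calls, opens at most one piece, and either ends the plan or advances time by at least $\epsilon^2$. So the pieces suffice and the number of rounds is bounded.

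Let $H=f(O\mid S)\ge\Gamma$. If $H<\delta$, stop. If $t\ge1/2$, call $\Price(1,1-t)$ and use Lemma~\ref{lem:price} together with $M(t)\ge e^{-(1-t)}$. If Proposition~\ref{prop:key}(i) holds, make that final call and use $\alpha\ge\epsilon$. In the remaining case we perform a round.

\emph{Choosing the round.}
For this step, use units in which $H=1$. Let $v$ be the sum of the $r_0k$ largest weights. By Proposition~\ref{prop:key}(ii), $v\le2r_0$. Put $\omega_1=kw^{(r_0k)}$ and $\omega_2=kw^{(k/2)}$. Summing the other weights gives
\begin{equation}\label{eq:rest}
1-v\le(1-r_0)\omega_1-(\omega_1-\omega_2)/2 .
\end{equation}
Choose
\[
(h,j)=\begin{cases}(\epsilon,\ k/4)&\text{if }\omega_1-\omega_2\le r_0\epsilon,\\
(\epsilon^2,\ \kappa k)&\text{otherwise.}\end{cases}
\]
Call $\Price(r_0,h)$. Let $a$ be its gain and $(S',t+h)$ the new state. By Lemma~\ref{lem:price}, $\Ex a\ge hv-r_0h^2-o(1)$. Let $w'$ be the $j$th largest weight at $S'$, and put $d=(1-r_0)hkw'$. By \eqref{eq:w2}, the weights have decreased by at most $a$ in total.

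In the first case, at most $k/4$ weights have decreased by more than $4a/k$, so $kw'\ge\omega_2-4a$. By \eqref{eq:rest}, $d\ge h(1-v-r_0h)-4ha$. Therefore
\[
\Ex[a+d]\ge(1-4h)(hv-r_0h^2)+h(1-v)-r_0h^2-o(1)\ge h-h^2/10-o(1).
\]
In the second case, the same argument gives $kw'\ge\omega_1-2a/r_0$. By \eqref{eq:rest}, $d\ge h(1-v+r_0\epsilon/2)-2ha/r_0$. Therefore
\[
\Ex[a+d]\ge h+h\epsilon/200-5h^2-o(1)\ge h(1+\epsilon')-o(1).
\]
Return to the original units. In both cases,
\begin{equation}\label{eq:round}
\Ex[a+d]\ge\big(1-e^{-h(1+\epsilon')}\big)H-o(1).
\end{equation}

\emph{Completing the round.}
Write $M'=M(t+h)$ and $H'=f(O\mid S')\ge\Gamma-a$. Note that $d\le\epsilon H'/\kappa$. We claim that from $(S',t+h)$ we can obtain expected gain at least
\begin{equation}\label{eq:mid}
(1-M')(\Gamma-a)+M'd-2\delta-o(1).
\end{equation}
If $H'<\delta$, this quantity is nonpositive and we stop. Otherwise apply Proposition~\ref{prop:key} with the chosen $j$. Under (i), the final call gains at least $(1-M')H'+(\alpha-\epsilon)H'$ in expectation. This suffices, since $\alpha-\epsilon\ge\epsilon/\kappa$. Under (ii), call $\Draw((1-r_0)h)$, whose gain $G$ has $\Ex G\ge d-o(1)$, and apply the induction hypothesis. The identity
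\[
G+(1-M')(\Gamma-a-G)=(1-M')(\Gamma-a)+M'G
\]
then gives \eqref{eq:mid}.

Adding $a$ to \eqref{eq:mid}, the expected total gain is at least $(1-M')\Gamma+M'\,\Ex[a+d]-2\delta-o(1)$. The claimed gain follows from \eqref{eq:round}, $H\ge\Gamma$, and $M'e^{-h(1+\epsilon')}=M(t)$. The calls $\Price(r_0,h)$ and $\Draw((1-r_0)h)$ together add at most $(h+o(1))k$ items, which gives the size bounds.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:alg}.}
We may assume $\OPT>0$. If $\OPT\le K^2V$, apply Proposition~\ref{prop:rounds} at $(\emptyset,0)$. It gives $(1+o(1))k$ shortlisted items, and reducing them to $k$ costs a factor $1-o(1)$. Their conditional expected value is at least $(1-M(0))f(O)-(2\delta+o(1))\OPT$.

If $\OPT>K^2V$ and the event of Lemma~\ref{lem:scale} holds, the shortlist contains a solution of value at least $(1-1/K)\OPT\ge(1-M(0))f(O)$.

By \eqref{eq:w1}, $\Ex f(O)\ge(1-\delta)\OPT$. Together with Lemma~\ref{lem:scale} and Proposition~\ref{prop:size}, this gives a competitive ratio of at least
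\[
1-e^{-1-\epsilon/800}-4\delta-o(1).
\]
Since $\epsilon=10^{-8}(\ln\ell)/\ell$ and $\delta=e^{-\ell}$, the theorem follows.\qed

\section{Impossibility Result (Proof of Theorem~\ref{thm:hard})}\label{sec:hard}

The parameters of Sections~\ref{sec:alg} and~\ref{sec:ratio} are not used here. We construct a random family of groups. Some group has $k$ items, but an online algorithm is unlikely to shortlist more than $\xi k$ items of any group. We then define a submodular function that rewards concentration in one group.

There are $N=\lceil(2\ell)^k\rceil$ \emph{labels}. Each item receives each label independently with probability $p=k/(\ell n)$. Let $B_z$ be the set of items with label $z$. Put
\[
\tau=\frac{\ln\ell+1}{\ell},\qquad\omega=\frac1{\sqrt{\ln(n/k)}}=o(1).
\]

\begin{lemma}\label{lem:groups}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(a)] Some group $B_z$ has at least $k$ items.
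\item[(b)] $|B_z\cap B_{z'}|\le\omega k$ for all $z\ne z'$.
\item[(c)] For every set $A$ of at most $\delta n$ items, fewer than $n$ labels satisfy $|A\cap B_z|\ge\tau k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\Pr(|B_z|=k)\ge(np/k)^k(1-p)^n\ge\ell^{-k}e^{-2k/\ell}$. The groups are independent, and $N$ times this bound is at least $(2e^{-2/\ell})^k\to\infty$.

For the other parts, recall that a binomial variable with mean at most $m$ is at least $a\ge m$ with probability at most $(em/a)^a$.

(b) An intersection has mean at most $k^2/n$. It exceeds $\omega k$ with probability at most
\[
\Big(\frac{ek}{\omega n}\Big)^{\omega k}=\exp\Big(-(1-o(1))\,k\sqrt{\ln(n/k)}\Big).
\]
Take a union bound over the $e^{O_\delta(k)}$ pairs.

(c) Fix $A$. Each label satisfies the inequality independently, with probability at most
\[
\Big(\frac{e\delta}{\ell\tau}\Big)^{\tau k}\le\delta^{\tau k}=(e\ell)^{-k}\le\frac1{4N}.
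\]
So $n$ labels do so with probability at most $4^{-n}$. Take a union bound over at most $2^n$ sets $A$.
\end{proof}

\begin{lemma}\label{lem:online}
Consider an online algorithm that is shown all labels of each arriving item and builds a shortlist $A$ of size at most $\delta n$. With probability $1-o(1)$, we have $|A\cap B_z|\le\xi k$ for all $z$.
\end{lemma}
\begin{proof}
\emph{Flag} a label when the shortlist first contains at least $\tau k$ of its items. At that moment the shortlist contains at most $\tau k+1$ of them. Order the flagged labels by time of flagging, breaking ties by index.

The labels of later arrivals are independent of everything seen so far. Condition on the execution up to the flagging of the $i$th label. The number of later items with this label is binomial with mean at most $k/\ell$, so it exceeds $2k/\ell$ with probability at most $e^{-k/(3\ell)}$. Since $k/\ln n\to\infty$, with probability $1-o(1)$ this happens for none of the first $n$ flagged labels.

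By Lemma~\ref{lem:groups}(c), with probability $1-o(1)$ there are no further flagged labels. Every group then has at most $\tau k+1+2k/\ell\le\xi k$ shortlisted items.
\end{proof}

We now define the objective. Fix $\sigma\in(0,1/10)$. Choose a smooth nondecreasing function $v$ such that
\[
v=0\text{ on }(-\infty,\sigma],\qquad v'\le1,\qquad v\le1-\sigma,\qquad v(x)\ge x-2\sigma\text{ on }[0,1].
\]
For example, integrate a smooth $[0,1]$-valued function that is supported on $[\sigma,1]$ and equals $1$ on $[3\sigma/2,1-\sigma/2]$. Put
\[
\Phi(x)=\int_0^x\frac{v(t)}{1-v(t)}\,dt,\qquad\text{so that}\qquad\Phi'\ge0,\quad\Phi''\le(1+\Phi')^2 .
\]
Let $\chi$ be a smooth $[0,1]$-valued function that equals $0$ on $(-\infty,\sigma/2]$ and $1$ on $[\sigma,\infty)$.

For $y\in[0,1]^{\mathcal U}$, let $s$, $x_z$ and $x_{zz'}$ be the sums of $y_i/k$ over $\mathcal U$, $B_z$ and $B_z\cap B_{z'}$, respectively. Define
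\begin{equation}\label{eq:Psi}
\Psi(y)=(1+\sigma)s+\sum_z\Phi(x_z)-\frac12\sum_{z<z'}\chi(x_z)\chi(x_{z'})\,x_{zz'}^2 .
\end{equation}
The last sum will have negligible value and gradient. Its second derivatives restore submodularity for pairs of items that share several groups. With $r=\lceil\ln(1/\sigma)\rceil$, set
\[
f(S)=\begin{cases}\min\{1-e^{-\Psi(\mathbf 1_S)},\ 1-\sigma\}&\text{if }|S|\le rk,\\ 1-\sigma&\text{otherwise.}\end{cases}
\]
Then $f(\emptyset)=0$, and $f(S)$ depends only on the labels of the items of $S$.

\begin{lemma}\label{lem:f}
Suppose that Lemma~\ref{lem:groups}(b) holds and $n$ is large enough. Then:
\begin{enumerate}
\item[(a)] $f$ is monotone and submodular.
\item[(b)] If $S$ consists of $k$ items of one group, then $f(S)\ge1-2\sigma$.
\item[(c)] If $|S|\le k$ and $|S\cap B_z|\le\xi k$ for all $z$, then $f(S)\le1-e^{-\sigma}(1-\xi)^{1/\xi}+o(1)$.
\end{enumerate}
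\end{lemma}
\begin{proof}
Consider $y$ with $s\le r+1$, and call $z$ \emph{active} if $x_z\ge\sigma/2$. Inactive labels contribute nothing to $\Psi$ or its derivatives. For any set $J$ of labels, inclusion--exclusion gives
\[
\sum_{z\in J}x_z\le s+\binom{|J|}2\omega .
\]
For large $n$, a set of $\lceil2(r+2)/\sigma\rceil$ active labels would violate this. So there are $O_\sigma(1)$ active labels, and their values $x_z$ sum to at most $s+o(1)$. In particular, the last sum in \eqref{eq:Psi} is $o(1)$.

(a) For items $a\ne b$, differentiating \eqref{eq:Psi} gives
\begin{align*}
k\,\partial_a\Psi&=1+\sigma+\sum_{z:\,a\in B_z}\Phi'(x_z)+O_\sigma(\omega),\\
k^2\,\partial_a\partial_b\Psi&=\sum_{z:\,a,b\in B_z}\Phi''(x_z)-\sum_{z<z':\ a,b\in B_z\cap B_{z'}}\chi(x_z)\chi(x_{z'})+O_\sigma(\omega).
\end{align*}
Indeed, there are $O_\sigma(1)$ omitted terms, and each retains a factor $x_{zz'}\le\omega$. Let $J=\{z:a,b\in B_z,\ x_z\ge\sigma\}$ and $u=\sum_{z\in J}\Phi'(x_z)$. Every integer $j\ge0$ satisfies $j-\binom j2\le1$, so
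\[
k^2\,\partial_a\partial_b\Psi\le|J|+2u+u^2-\binom{|J|}2+O_\sigma(\omega)\le(1+u)^2+\sigma .
\]
Both $k\,\partial_a\Psi$ and $k\,\partial_b\Psi$ are at least $1+u+\sigma/2$. Hence $\partial_a\partial_b\Psi\le\partial_a\Psi\,\partial_b\Psi$. On the region $s\le r+1$, the function $1-e^{-\Psi}$ is therefore increasing and has nonpositive mixed partial derivatives.

Integrate over the square with corners $S$, $S+a$, $S+b$, $S+a+b$, where $|S|\le rk$. This gives monotonicity and the submodular inequality on these four sets. Taking the minimum with $1-\sigma$ preserves both. The gradient bound also gives $\Psi\ge s$, so the minimum equals $1-\sigma$ when $r\le s\le r+1$. It thus agrees with $f$ on all four sets. If $|S|>rk$, then $f$ is constant on the four sets. This proves (a).

(b) We have
\[
\Psi(\mathbf 1_S)\ge1+\Phi(1)=\int_0^1\frac{dt}{1-v(t)}\ge\int_0^1\frac{dt}{1+2\sigma-t}\ge\ln\frac1{2\sigma}.
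\]

(c) Since $v(t)\le t$ for $t\ge0$, convexity gives, for $0\le x\le\xi$,
\[
\Phi(x)\le-\ln(1-x)-x\le x\Big(\frac{-\ln(1-\xi)}{\xi}-1\Big).
\]
Summing over the active labels gives $\Psi(\mathbf 1_S)\le\sigma-\ln(1-\xi)/\xi+o(1)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hard}.}
Take any algorithm with a shortlist of size $\delta n$. Its queries can be answered from the labels of the items that have arrived. We stop it if the answers are inconsistent with every monotone submodular function, so that it is defined on every outcome. Lemma~\ref{lem:online} applies to it.

Condition on parts (a) and (b) of Lemma~\ref{lem:groups}. This event has probability $1-o(1)$ and does not depend on the arrival order. By Lemma~\ref{lem:f}, we obtain a distribution over valid instances with $\OPT\ge1-2\sigma$ and $f\le1$. By Lemmas~\ref{lem:online} and~\ref{lem:f}(c), the expected value of the algorithm is at most $1-e^{-\sigma}(1-\xi)^{1/\xi}+o(1)$. The same bound then holds on some fixed instance. Therefore
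\[
\limsup_{n\to\infty}\rho(n,k,\delta n)\le\frac{1-e^{-\sigma}(1-\xi)^{1/\xi}}{1-2\sigma}.
\]
Letting $\sigma\to0$ proves the bound. Its stated expansion follows from $(1-\xi)^{1/\xi}=e^{-1}(1-\xi/2+O(\xi^2))$.\qed

\begin{thebibliography}{99}

\bibitem{ABHKM} H.~Abdi, K.~Banihashem, M.~Hajiaghayi, S.~Kintali, and D.~Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

\bibitem{ASS} S.~Agrawal, M.~Shadravan, and C.~Stein. Submodular secretary problem with shortlists. In \emph{ITCS}, 2019. arXiv:1809.05082.

\bibitem{BIK} M.~Babaioff, N.~Immorlica, and R.~Kleinberg. Matroids, secretary problems, and online mechanisms. In \emph{SODA}, 2007.

\bibitem{BH} M.-F.~Balcan and N.~Harvey. Learning submodular functions. In \emph{STOC}, 2011.

\bibitem{BENW} R.~Barbosa, A.~Ene, H.~Nguyen, and J.~Ward. The power of randomization: distributed submodular maximization on massive datasets. In \emph{ICML}, 2015.

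\bibitem{BHZ} M.~Bateni, M.~Hajiaghayi, and M.~Zadimoghaddam. Submodular secretary problem and extensions. \emph{ACM Transactions on Algorithms}, 2013.

\bibitem{DFHPRR} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 2001.

\bibitem{GRST} A.~Gupta, A.~Roth, G.~Schoenebeck, and K.~Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. In \emph{WINE}, 2010.

\bibitem{LRVZ} P.~Liu, A.~Rubinstein, J.~Vondr\'ak, and J.~Zhao. Cardinality constrained submodular maximization for random streams. In \emph{NeurIPS}, 2021. arXiv:2111.07217.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

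\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

\bibitem{NW} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 1978.

\bibitem{Von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 2013.

\end{thebibliography}

\end{document}
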